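# Optimal-Depth Approximation of Diffusion Flow Maps, Uniformly in the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the depth that a ReLU–ReQU network needs to approximate the probability-flow map of an isotropic Gaussian mixture. For $K$ components of variance $\sigma^2$ whose means have diameter $D_0$, the construction of Gao, Li, Shi and Zhou certifies $L^p$ error $\varepsilon$ with a number of residual blocks that is polynomial in $1/\varepsilon$ and exponential in $D_0^2/\sigma^2$. We show that one network of depth $r\log_2\log N+O_{r,p}(1)$ suffices, where $N=16+K+(D_0+\sigma)/\varepsilon$ and $r$ is the affine dimension of the means. For fixed $r$, its size is $(d+K)\operatorname{polylog}N$. These bounds do not deteriorate as $\sigma\to0$, although the Lipschitz constant of the flow can diverge exponentially. For unrestricted $r$, we show that $O(1+D_0^2/\sigma^2)$ residual blocks of doubly logarithmic depth and polynomial size suffice at every accuracy. We also reduce the depth of score approximation to doubly logarithmic. A lower bound shows that, at polylogarithmic width, the order $\log\log(1/\varepsilon)$ is optimal for both the score and the flow. For $r=1$, the leading constant for the flow is optimal too.

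**Keywords and phrases:** Diffusion Model; One-Step Distillation; Probability Flow ODE; Network Depth; Semialgebraic Approximation.

## 1 Introduction

This paper concerns the depth required to distill a diffusion model. A deterministic diffusion sampler turns noise into data by integrating the probability-flow ODE [2]. Trajectory distillation replaces the integration by one or a few learned maps [3, 4]. Since the aim is to reduce sequential computation, the total depth of these maps is a natural measure of cost.

Gao, Li, Shi and Zhou [1] studied this problem for a Gaussian mixture evolved by an Ornstein–Uhlenbeck (OU) process. They approximate the score to accuracy $\varepsilon$ with depth $O(\log^2(1/\varepsilon))$. They then compose $\widetilde O(1/\varepsilon)$ residual blocks into a map $\Psi$ satisfying
$$\|\Psi-\Phi_{0\leftarrow T}\|_{L^p(p_T)}\le Ce^{\Lambda_T}\varepsilon .$$
Here $\Phi_{0\leftarrow T}$ is the exact flow map, $\Lambda_T$ is an integrated Lipschitz bound for the velocity, and $C$ depends on the dimension and the mixture. For $\sigma\le1$ and a horizon that is not too short, they show that $\Lambda_T\ge D_0^2/(16\sigma^2)$. These estimates suggest that, at low noise, the flow is far harder to approximate than the score.

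The exponential sensitivity is real, even for two components (Remark 2). We show that it nevertheless has no effect on the order of the required depth. Our main construction does no time stepping. In suitable coordinates the *inverse* map, from data to noise, is nonexpansive and has a large radius of analyticity at typical points. We replace it locally by polynomials and approximate their inverses by networks of small depth.

**Contributions.**

- **One-step flow approximation.** Our main result, Theorem 2, approximates $\Phi_{0\leftarrow T}$ with depth $r\log_2\log N+O(1)$. No Grönwall factor appears. Depth, width and sparsity are uniform in $\sigma\in(0,1]$, the horizon, the schedule and the mixture weights.
- **An accuracy-independent block count.** Theorem 3 uses $O(1+D_0^2/\sigma^2)$ residual blocks of doubly logarithmic depth. Its constants do not depend on any dimension.
- **Score approximation.** Theorem 1 improves all four complexity bounds of [1, Theorem 1].
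- **Optimality.** Theorem 4 shows that networks of polylogarithmic width need depth at least $(1-o(1))\log_2\log(1/\varepsilon)$ for both targets.

**Organization.** Section 2 reviews related work, and Section 3 normalizes the flow. Section 4 treats the score. Section 5 treats the flow and states the lower bound. Appendices A–E contain the complete proofs.

## 2 Related Work

**Approximation of scores and flow maps.** The closest work is [1], whose model, network class and error norm we keep. Its score construction builds on [5]. Yakovlev [6, Theorem 3.6] approximates flow maps in a self-distillation loss for mixtures whose means fill a smooth surface. That construction uses polynomially many Heun steps and has size exponential in $\sigma^{-2}$; removing the exponential is left open there. We remove it for $L^p$ approximation and finite mixtures.

Gao and Jiao [7, Theorem 3.1] derive local analyticity of the denoiser from a posterior exponential moment. The first step of Lemma 5 uses the same device. We then propagate the estimate along an entire trajectory.

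**High-accuracy and parallel sampling.** The samplers of [8, 9] use $\operatorname{polylog}(1/\varepsilon)$ score evaluations. In particular, [8] applies collocation [10] to the probability-flow ODE and needs $\widetilde O((R/\sigma)^2\operatorname{polylog}(1/\varepsilon))$ iterations when the means lie in a ball of radius $R$. These are distributional guarantees under oracle access. We approximate the map itself, with networks that may depend on the mixture.

Picard and Newton iterations were used to parallelize diffusion sampling in [11, 12]. Theorem 3 combines collocation with the inversion-free Newton iteration of Ulm, Moser and Hald [13].

**Regularity and approximation tools.** The flow is a finite-time version of the Kim–Milman map [14]. Lipschitz bounds for Gaussian mixtures appear in [15]. ReQU networks represent polynomials exactly [16], and networks approximate holomorphic functions at exponential rates [17]. Applied directly to $\Phi_{0\leftarrow T}$, such results have constants that degenerate as $\sigma\to0$.

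Proposition 2 draws on the analytic parametrizations of Yomdin [18] and Binyamini–Novikov [19], and on geometrically graded meshes. Kinn and Petersen [20] use cell decompositions to approximate a fixed definable function at algebraic rates. We need an exponential rate together with polynomial dependence on the degree. Our lower bound combines piece counting [21] with a quantitative form of Ostrowski's overconvergence argument.

## 3 Theoretical Setup

### 3.1 The mixture and its probability flow

Let $\beta_t>0$ be continuous on $[0,T]$. Start the process $dX_t=-\beta_tX_t\,dt+\sqrt{2\beta_t}\,dB_t$ from
$$p_0=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\sigma^2I_d),\qquad \sigma>0,\quad \pi_k>0 .$$
Put $m_t=\exp(-\int_0^t\beta)$ and $s_t^2=1+(\sigma^2-1)m_t^2$. The marginals are $p_t=\sum_k\pi_k\mathcal N(m_t\mu_k,s_t^2I_d)$, and
$$\nabla\log p_t(x)=s_t^{-2}\Big(m_t\sum_k\gamma_k\mu_k-x\Big),\tag{1}$$
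where the posterior weights $\gamma_k$ are proportional to $\pi_ke^{-|x-m_t\mu_k|^2/(2s_t^2)}$. The map $\Phi_{0\leftarrow T}$ sends $x_T$ to $x_0$ along
$$\dot x_t=-\beta_t\big(x_t+\nabla\log p_t(x_t)\big).$$

Write $D_0=\max_{j,k}|\mu_j-\mu_k|$ and $\mu_{\max}=\max_k|\mu_k|$. Let $r\le\min(d,K-1)$ be the dimension of the affine span of the means. If $D_0=0$ the flow is affine, so we assume $D_0>0$ when discussing it.

For a standard Gaussian $Z$ in $\mathbb R^j$, Markov's inequality applied to $e^{|Z|^2/4}$ gives
$$\mathbb P(|Z|^2>2j+4m)\le e^{-m}.\tag{2}$$

### 3.2 A normalized form of the flow

Let the columns of $O\in\mathbb R^{d\times r}$ be an orthonormal basis of $\operatorname{span}\{\mu_k-\mu_1\}$. Set $\nu_k=O^\top(\mu_k-\mu_1)/D_0$, so that $|\nu_k|\le1$, and set $\lambda_t=D_0m_t/s_t$. For $u\in\mathbb R^r$ and $\lambda\ge0$, define
$$q_\lambda(u)=\sum_k\pi_ke^{-|u-\lambda\nu_k|^2/2},\qquad \gamma_k(u,\lambda)=\frac{\pi_ke^{-|u-\lambda\nu_k|^2/2}}{q_\lambda(u)},\qquad M(u,\lambda)=\sum_k\gamma_k(u,\lambda)\nu_k .$$
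Let $\rho_\lambda$ be the law with density $(2\pi)^{-r/2}q_\lambda\le1$. Let $U_{b\leftarrow a}$ be the flow of $du/d\lambda=M(u,\lambda)$.

**Proposition 1.** *We have $0<\lambda_T<\lambda_0=D_0/\sigma$. With $\tilde x=(x-m_T\mu_1)/s_T$,*
$$\Phi_{0\leftarrow T}(x)=\mu_1+\sigma(I-OO^\top)\tilde x+\sigma O\,U_{\lambda_0\leftarrow\lambda_T}(O^\top\tilde x).\tag{3}$$
*Moreover:*

1. *$|M|\le1$, and $\nabla_uM$ is symmetric with $0\preceq\nabla_uM\preceq\lambda I$.*
2. *$U_{b\leftarrow a}$ pushes $\rho_a$ to $\rho_b$.*
3. *Along each trajectory $u_\lambda$, the value $q_\lambda(u_\lambda)$ is nonincreasing in $\lambda$.*

*Proof.* Since $\dot m_t=-\beta_tm_t$ and $s_t\dot s_t=-\beta_t(s_t^2-1)$, we have $\dot\lambda_t=-\beta_tD_0m_t/s_t^3<0$. By (1), the vector $\tilde x_t=(x_t-m_t\mu_1)/s_t$ has derivative $\dot\lambda_t\,OM(O^\top\tilde x_t,\lambda_t)$. This gives (3).

Differentiation gives $\nabla_uM=\lambda\operatorname{Cov}_\gamma(\nu)$ and $\partial_\lambda q+\operatorname{div}(qM)=0$. These identities imply the first two claims. They also give $\frac{d}{d\lambda}\log q_\lambda(u_\lambda)=-\operatorname{div}M\le0$. ∎

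## 4 Approximation Theory for the Score

### 4.1 Hypothesis class

We use the class $\mathcal F(Q,G,S,B)$ of [1]. Its members are feedforward networks with at most $Q$ hidden layers, width at most $G$, and at most $S$ nonzero parameters, each of magnitude at most $B$. Each layer applies either ReLU, $z\mapsto z_+$, or ReQU, $z\mapsto z_+^2$, to all its units.

Throughout, $1\le p<\infty$ and $0<\varepsilon<1/2$. Put
$$N_*=16+d+K+\varepsilon^{-1}+\sigma+\sigma^{-1}+\mu_{\max},\qquad \ell_*=\log N_* .$$

### 4.2 Score approximation at doubly logarithmic depth

**Theorem 1.** *Suppose that $\beta$ and all its derivatives are bounded by $C_\beta$ on $[0,T]$. There is a time-conditioned network $\hat s\in\mathcal F(Q,G,S,2)$ with*
$$\sup_{0\le t\le T}\|\hat s(\cdot,t)-\nabla\log p_t\|_{L^p(p_t)}\le\varepsilon$$
*and*
$$Q\le C\log\ell_*,\qquad G\le CK(d+\ell_*),\qquad S\le C\big(Kd+(K+d)\ell_*\big).$$
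*The constant $C$ depends only on $p$, $T$ and $C_\beta$.*

*Proof outline.* With high probability, the largest logit lies in a known interval of length $O(d+\ell_*)$. Two ReLU layers locate it to within one. Taylor polynomials and Newton's reciprocal iteration then evaluate the softmax. Appendix A gives the full proof.

**Remark 1.** In [1, Theorem 1], the logarithmic factors in depth, width and sparsity are quadratic, cubic and quartic. The weights there are polynomially large, and the constants depend on $\min_k\pi_k$. That construction uses a bounded number of ReQU layers. Ours use $O(\log\log(1/\varepsilon))$ of them, as the class $\mathcal F$ permits.

## 5 Flow Approximation and Optimal Depth

### 5.1 One-step approximation, uniformly in the noise level

**Theorem 2 (main theorem).** *Let $N=16+K+(D_0+\sigma)/\varepsilon$ and $\ell=\log N$. There is a network $\Psi\in\mathcal F(Q,G,S,B)$ with*
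$$\|\Psi-\Phi_{0\leftarrow T}\|_{L^p(p_T)}\le\varepsilon$$
*and*
$$Q\le r\log_2\ell+C,\qquad G\le C(d+K\ell^C),\qquad S\le C(d\log\ell+K\ell^C),$$
$$B\le N^C(1+\mu_{\max})(1+s_T^{-1}).$$
*The constant $C$ depends only on $r$ and $p$.*

*Proof outline.* Stopping the normalized flow at $\lambda\asymp D_0/\varepsilon$ costs at most $\varepsilon/2$. By Proposition 1, a trajectory that ends at a typical point never visits a region of very low density. Combined with $\nabla_uM\succeq0$, this makes the inverse flow holomorphic on balls of radius $c\ell^{-5/2}$.

On each of $K\ell^{O(1)}$ cubes, we replace the inverse flow by a polynomial of degree $O(\ell^2)$. An approximate inverse of this polynomial is semialgebraic. Proposition 2 approximates it at a cost that does not involve its derivatives. Appendices B and C give the full proof.

**Remark 2.** Fix $\varepsilon$, the schedule, the horizon and the means, and let $\sigma\to0$. Since $s_T^2\ge1-m_T^2$, all four bounds in Theorem 2 stay bounded. For two equally weighted components, however, differentiating (8) below at the origin gives
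$$\operatorname{Lip}(\Phi_{0\leftarrow T})\ge\frac{\sigma}{s_T}\exp\Big(\frac{D_0^2}{8\sigma^2}-\frac{\lambda_T^2}{8}\Big).$$
Thus one fixed architecture remains $\varepsilon$-accurate while the true Lipschitz constant of its target diverges. The certificate mismatch of [1, Theorem 2], which is presented there only as a diagnostic, therefore does not prevent accurate one-step $L^p$ approximation.

### 5.2 Residual compositions in arbitrary dimension

The exponent $C$ in Theorem 2 comes from quantifier elimination and grows rapidly with $r$. The next result has no such dependence.

**Theorem 3.** *Let $L=\ell_*+D_0^2/\sigma^2$. There are $n\le C(1+D_0^2/\sigma^2)$ residual blocks $\Psi_i(x)=x+\hat v_i(x)$, with $\hat v_i\in\mathcal F(Q,G,S,2)$, such that*
$$\|\Psi_n\circ\cdots\circ\Psi_1-\Phi_{0\leftarrow T}\|_{L^p(p_T)}\le\varepsilon$$
*and*
$$Q\le C\log L,\qquad G,S\le d\,(KL)^C .$$
*The constant $C$ depends only on $p$.*

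*Proof outline.* On each step of a uniform grid in $\lambda$, collocation gives a polynomial system of bounded degree. An inversion-free Newton iteration doubles the number of correct digits using a bounded number of exact ReQU layers. Appendix D gives the full proof.

### 5.3 A matching lower bound

**Theorem 4.** *Let $p_0=\frac12\mathcal N(\mu e_1,\sigma^2I_d)+\frac12\mathcal N(-\mu e_1,\sigma^2I_d)$ with $\mu>0$. Let $F$ be either $\Phi_{0\leftarrow T}$ or $\nabla\log p_T$. There is $C=C(\mu,\sigma,m_T)$ such that, for all integers $Q,G\ge1$ and all $f\in\mathcal F(Q,G,\infty,\infty)$,*
$$\|f-F\|_{L^1(p_T)}\ge\exp\big(-C\,2^QQ^2(Q+\log G)^2\big).$$

*Proof outline.* On any line, the network is a polynomial on some interval that is not too short. The target has a complex pole or branch point, which limits polynomial approximation on that interval. Appendix E gives the full proof.

**Remark 3.** If $\log G\le(\log\frac1\varepsilon)^{o(1)}$, then error $\varepsilon$ forces $Q\ge(1-o(1))\log_2\log\frac1\varepsilon$. This also applies to the total depth of a residual composition. At such widths, the dependence of depth on $\varepsilon$ in Theorems 1–3 is therefore of optimal order. For $r=1$, Theorem 2 also attains the optimal leading constant.

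## 6 Conclusion

For Gaussian mixtures, the score and the full flow map have the same optimal order of depth at polylogarithmic width, namely $\log\log(1/\varepsilon)$. When the means span a space of bounded dimension, the upper bound for the flow is uniform as the component variance vanishes.

We do not obtain this uniformity together with polynomial dependence on $r$, and the best leading constant for $r\ge2$ is open. Our results concern existence in exact arithmetic. They do not address training or students with a prescribed Lipschitz constant.

## Appendix A. Proof of Theorem 1

### A.1 Elementary modules

The *size* of a network bounds both its number of units and its number of nonzero parameters. The word *weights* includes biases.

The identities $u^2=u_+^2+(-u)_+^2$ and $4uv=(u+v)^2-(u-v)^2$ give exact products in one ReQU layer. A value passes through a ReLU layer as $u_+-(-u)_+$ and through a ReQU layer as $u\cdot1$. Clipping takes one ReLU layer, and a unit with bias one supplies constants.

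We insert an identity layer between composed modules, so that sizes add up to a constant factor and weights are not multiplied. Modules placed in parallel will always have the same sequence of layer types.

**Lemma 1.** *Let $m\ge2$ be an integer.*

(a) *A univariate polynomial of degree at most $m$, with coefficients bounded by $A$, is realized with depth $\log_2m+C$, size $Cm$ and weights $C(1+A)$.*

(b) *The function $1/z$ on $[2^{-m},2^m]$ is approximated within $2^{-m}$ with depth $C\log m$, size $Cm$ and weights $2^{Cm}$.*

(c) *A network with depth $Q$, $d$ outputs and weight bound $B\ge4$ can be rewritten with weights at most $2$. This costs a constant factor in size and $Q+\log_2\log_2B+C$ extra layers, each of size $Cd$.*

*Proof.* (a) Layer $j$ forms all powers up to $2^j$ as products of powers from the previous layer.

(b) Let $y$ be the piecewise linear interpolant of $1/z$ at the powers of two. Then $|1-zy|\le1/8$. The update $y\mapsto y(2-zy)$ squares $1-zy$. Apply it $\lceil\log_2m\rceil$ times.

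(c) Divide every matrix by $B$. Suppose that one layer has been scaled by $c\le1$, and multiply the next biases by $c/B$. By homogeneity, the next layer is scaled by $c/B$ or $(c/B)^2$. The output is thus scaled by a known factor $c_*\ge B^{-2^{Q+1}}$.

Square the constant $2$ a total of $\lceil Q+1+\log_2\log_2B\rceil$ times to obtain $A\ge1/c_*$. Multiply the output by $A$, and then by the weight $1/(c_*A)\le1$. ∎

**Lemma 2.** *Let $W\ge1$ and $m\ge2\log K+10$ be integers. There is a network $\mathbb R^K\to[0,1]^K$ with depth $C\log m$, size $CK(W+m)$ and weights $W+2^{Cm}$ that approximates $\operatorname{softmax}(a)$ within $CKe^{-m}$ in $\ell^1$ whenever $0\le\max_ka_k\le W$. Its output depends only on the numbers $\max(a_k,-m)$.*

*Proof.* Compute
$$\hat a=\sum_{j=0}^{W-1}\min\Big(1,\sum_k(a_k-j)_+\Big)\ge0 .$$
A summand equals one if $j\le\max a-1$, and equals zero if $j\ge\max a$. Hence $|\hat a-\max a|\le1$.

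Clip $a_k-\hat a$ to $[-m,1]$ and apply the Taylor polynomial of the exponential of degree $8m$. The result is within $2e^{-m}$ of $e^{a_k-\hat a}$. The sum of the latter numbers lies in $[e^{-1},eK]$. Normalize using Lemma 1(b) with parameter $2m$, and clip to $[0,1]$. Entries below $-m$ contribute nothing to $\hat a$ and are clipped to $-m$, which proves the last claim. ∎

### A.2 Completion of the proof

Let $m=\lceil A\ell_*\rceil$ with $A=A(p)$ large. Below, $c_1$ denotes a sufficiently large absolute constant, independent of $A$.

All derivatives of $t\mapsto\int_0^t\beta$ are bounded by $C_\beta$. Composing Taylor polynomials of degree $Cm$ for this function and for the exponential approximates $m_t$ within $e^{-m}$. Clip the result to $[0,1]$. The resulting value of $s_t^2$ lies in $[N_*^{-2},N_*^2]$. Lemma 1(b) then approximates $s_t^{-2}$ within $N_*^{c_1}e^{-m}$.

Put $W=d+3m+2$. Using these approximate coefficients, evaluate
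$$a_k=\log\pi_k-\frac{|x|^2-2m_t\mu_k\cdot x+m_t^2|\mu_k|^2}{2s_t^2}+W .$$
This takes $O(Kd)$ parameters. Apply Lemma 2 and substitute the result into (1). By the last claim of that lemma, we may replace $\log\pi_k$ by $\max(\log\pi_k,-W-m)$ without changing the output.

Write $X_t=m_t\mu_J+s_tZ$, where $J$ has law $\pi$. By (2), the event
$$\pi_J\ge e^{-m},\qquad |Z|^2\le2d+4m$$
fails with probability at most $(K+1)e^{-m}$. On this event, the exact logits have maximum in $[2,W]$. For $A$ large, the computed logits have maximum in $[0,W]$, and the score error is at most $N_*^{c_1}me^{-m}$.

At every $x$, the error is at most $N_*^{c_1}(1+|x|)$. Cauchy–Schwarz on the exceptional event therefore gives total $L^p$ error at most $\varepsilon$, uniformly in $t$, once $A$ is large.

The softmax module has size $CK(d+m)$. Carrying $x$ through the network costs width $Cd$ and size $Cd\log m$. All weights are at most $N_*^C$, so Lemma 1(c) finishes the proof. ∎

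## Appendix B. Approximation of Semialgebraic Functions

In this appendix, constants depend only on $r$. For $n\ge2$, a set has *complexity at most $n$* if it is a union of sign-condition sets of at most $n$ real polynomials of degree at most $n$. The coefficients are arbitrary. The complexity of a function is that of its graph.

We use three standard facts [22]. In the first two, the total number of variables is bounded in terms of $r$.

- **Quantifier elimination.** A first-order formula built from boundedly many sets of complexity at most $n$ defines a set of complexity at most $n^C$.
- **Sign counting.** A family of $n$ polynomials of degree at most $n$ realizes at most $n^C$ sign conditions.
- **Thom's lemma.** For a family of univariate polynomials closed under differentiation, each nonempty sign-condition set is a point or an interval.

We also use Schottky's theorem. If $g$ is holomorphic on the unit disc, omits the values $2$ and $3$, and satisfies $|g(0)|\le1$, then $|g|$ is bounded by an absolute constant on $|z|\le1/2$.

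**Lemma 3.** *Let $f:[0,1]^r\to[-1,1]$ have complexity at most $n$. There are $J\le n^C$ pairs of functions $\alpha_i\le\omega_i$ from $[0,1]^{r-1}$ to $[0,1]$, each of complexity at most $n^C$, with the following properties for every $x$.*

1. *The intervals $(\alpha_i(x),\omega_i(x))$ are disjoint and, together with their endpoints, cover $[0,1]$.*
2. *On each nonempty interval, $f(x,\cdot)$ extends holomorphically to the strip $\alpha_i(x)<\operatorname{Re}t<\omega_i(x)$, where it omits $2$ and $3$.*

*Proof.* Take polynomials $g_j(x,t,y)$ defining the graph, and add $y-2$ and $y-3$ to the family. For fixed $x$, let $\mathcal X_x\subset\mathbb C^2$ be the union of the zero sets of those $g_j(x,\cdot,\cdot)$ that are not identically zero.

The graph of $f(x,\cdot)$ lies in $\mathcal X_x$. Otherwise, all signs would be constant near one of its points, and the graph would contain an open subset of the plane. The relation $(t,y)\in\mathcal X_x$ has complexity at most $n^C$: it is expressed through the real and imaginary parts of the $g_j$ and their coefficients as polynomials in $(t,y)$.

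Call $t\in\mathbb C$ *regular* if there is $\tau>0$ such that, whenever $|t'-t|<\tau$, the fiber of $\mathcal X_x$ over $t'$ lies in $|y|<1/\tau$ and its distinct points are at least $\tau$ apart.

Write $\mathcal X_x$ as the zero set of a squarefree polynomial $g(t,y)$. Then $t$ is regular exactly when the leading coefficient and the discriminant of $g$ in $y$ are both nonzero at $t$. Sufficiency follows from continuity of simple roots. For necessity, bounded roots imply bounded ratios of the coefficients to the leading one. If the leading coefficient vanished at $t$, all coefficients would vanish, and the fiber would be $\mathbb C$. So the roots vary continuously near $t$, and their separation at nearby generic points persists at $t$. In particular, only finitely many points are irregular.

Let $Z_x\subset[0,1]$ consist of $0$, $1$, the discontinuities of $f(x,\cdot)$, and the real parts of irregular points that lie in $[0,1]$. This set is finite. By quantifier elimination, $Z=\{(x,t):t\in Z_x,\ t<1\}$ has complexity at most $n^C$.

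Close a defining family for $Z$ under $\partial_t$. The resulting sign conditions split $Z$ into at most $n^C$ sets. Their fibers are finite and, by Thom's lemma, connected. Each set is therefore the graph of a partial function $\alpha_i$. Define
$$\omega_i(x)=\min\{t\in Z_x:t>\alpha_i(x)\},$$
and put $\alpha_i=\omega_i=0$ outside the domain of $\alpha_i$. These functions have complexity at most $n^C$ and satisfy property 1.

Each strip is simply connected and contains only regular points. Over it, $\mathcal X_x$ is therefore a disjoint union of holomorphic graphs. By continuity, $f(x,\cdot)$ follows one of them. The constants $2$ and $3$ are two other such graphs, so these values are omitted. ∎

**Lemma 4.** *For each integer $m\ge2$, there are at most $Cm^2$ nodes $\theta_j\in(0,1)$ and functions $\psi_j:\mathbb R\to\mathbb R$ with the following properties.*

1. *Each $\psi_j$ vanishes outside $(0,1)$. Its supremum norm and Lipschitz constant are at most $2^{Cm}$.*
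2. *Each $\psi_j$ is a network with depth $\log_2m+C$, size $Cm$ and weights $2^{Cm}$.*
3. *Suppose that $g$ is holomorphic on $0<\operatorname{Re}z<1$, omits $2$ and $3$, and maps $(0,1)$ into $[-1,1]$. Then*
$$\Big|g(\theta)-\sum_jg(\theta_j)\psi_j(\theta)\Big|\le C2^{-m}\qquad\text{for }2^{-m}\le\theta\le1-2^{-m}.$$

*Proof.* Put $t_i=(1+e^{-i/20})^{-1}$, $d_i=\min(t_i,1-t_i)$ and $I_i=[t_{i-1},t_{i+1}]$. Then $|t_{i\pm1}-t_i|\le d_i/16$. The piecewise linear hat functions $\phi_i$ of this mesh, for $|i|\le20m$, sum to one on $[2^{-m},1-2^{-m}]$.

Schottky's theorem bounds $g$ on $|z-t_i|\le d_i/2$. By Cauchy's estimate, $|g^{(m)}|/m!\le C(4/d_i)^m$ on $I_i$. Interpolation at $m$ equally spaced nodes of $I_i$ thus has error at most
$$C(4/d_i)^m(d_i/8)^m=C2^{-m}.$$

Take as the $\psi_j$ the products of each $\phi_i$ with the Lagrange basis polynomials of $I_i$. When $I_i$ is rescaled to $[0,1]$, these polynomials have coefficients at most $(4e)^m$. Since $d_i\ge e^{-m}/2$, the remaining bounds follow from Lemma 1(a). ∎

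**Proposition 2.** *Let $f:[0,1]^r\to[-1,1]$ have complexity at most $n$, and let $m\ge\max(2,\log_2n)$ be an integer. There is a network with depth $r\log_2m+C$, size $(nm)^C$ and weights $2^{Cm}$ that is within $2^{-m}$ of $f$ outside a set of Lebesgue measure at most $2^{-m}$. Its sequence of layer types depends only on $r$ and $m$.*

*Proof.* We use induction on $r$. For $r=0$, the function is a constant.

For $r\ge1$, put $m'=C_1m$ and $\delta=2^{-m'}$. Apply Lemma 3, and apply Lemma 4 with parameter $m'$. Define
$$\kappa_i=\begin{cases}\delta/(\omega_i-\alpha_i),&\omega_i-\alpha_i\ge\delta,\\0,&\text{otherwise,}\end{cases}\qquad v_{ij}(x)=f\big(x,\alpha_i+\theta_j(\omega_i-\alpha_i)\big).$$
The functions $\alpha_i,\kappa_i,v_{ij}$ depend on $r-1$ variables, take values in $[-1,1]$, and have complexity at most $n^C$. Set
$$\tilde f(x,t)=\sum_{i,j}v_{ij}(x)\,\psi_j\big(\delta^{-1}\kappa_i(x)(t-\alpha_i(x))\big).\tag{4}$$

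Suppose that $t$ is at distance at least $\delta$ from all interval endpoints. For the unique interval containing $t$, the argument of $\psi_j$ is $(t-\alpha_i)/(\omega_i-\alpha_i)\in[\delta,1-\delta]$. For every other $i$, the argument lies outside $(0,1)$. Hence $|\tilde f-f|\le C\delta$ outside a set of measure at most $2J\delta$. Since $n\le2^m$, a large integer $C_1$ makes both quantities at most $2^{-m-1}$.

Now approximate all the $\alpha_i,\kappa_i,v_{ij}$ in parallel, using the induction hypothesis with parameter $m''=C_2m'$. The union of the exceptional sets has measure at most $CJm'^22^{-m''}$. Outside this union, (4) changes by at most $CJm'^22^{Cm'-m''}$. A large integer $C_2$ makes both quantities at most $2^{-m-1}$.

Evaluating (4) adds $\log_2m'+C$ layers. The total depth is
$$(r-1)\log_2m''+\log_2m'+C\le r\log_2m+C .$$
There are at most $(nm)^C$ modules, each of size $(nm)^C$ and with weights $2^{Cm}$. ∎

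## Appendix C. Proof of Theorem 2

### C.1 Analyticity of the inverse flow

**Lemma 5.** *There are absolute constants $c\in(0,1)$ and $C_0\ge5$ with the following property. Let $L\ge1$, $0\le a\le b\le e^L$ and $q_b(v)\ge e^{-L}$. Write $U=U_{b\leftarrow a}$, $V=U^{-1}$ and $A=e^{C_0L^2}$.*

(a) *$V$ extends holomorphically to the complex ball of radius $\varrho=cL^{-5/2}$ about $v$. On this ball, $|V(v+h)-V(v)|\le2|h|$.*

(b) *If $x\in\mathbb R^r$ and $|x-V(v)|\le A^{-2}$, then $|U(x)-v|\le A^{-1}$.*

*Proof.* Let $u_\lambda$ be the trajectory ending at $u_b=v$. For $\lambda\in[a,b]$, draw $J$ from $\gamma(u_\lambda,\lambda)$ and put $\xi=\lambda\nu_J-u_\lambda$. Proposition 1 gives
$$\mathbb Ee^{|\xi|^2/2}=1/q_\lambda(u_\lambda)\le1/q_b(v)\le e^L .$$
By Jensen's inequality, $Y=|\xi|/\sqrt L$ satisfies $\mathbb Ee^{Y^2/2}\le e$. Hence $\mathbb E(1+Y)e^Y\le\mathbb Ee^{2Y}\le e^3$.

For complex $h$ with $|h|\le1/(50\sqrt L)$, it follows that $|\mathbb Ee^{\xi\cdot h}-1|\le1/2$. The formula
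$$M(u_\lambda+h,\lambda)=\frac{\mathbb E\,\nu_Je^{\xi\cdot h}}{\mathbb E\,e^{\xi\cdot h}}$$
therefore defines a holomorphic extension.

Put $W_\lambda(h)=M(u_\lambda+h,\lambda)-M(u_\lambda,\lambda)$. From $|\nu_J|\le1$ we get $|W_\lambda|\le C$. From $\lambda\nu_J=u_\lambda+\xi$ we get $\lambda|W_\lambda|\le C\sqrt L$. For $|h|\le1/(100\sqrt L)$, Cauchy's estimates on complex lines now give
$$|W_\lambda(h)|\le\frac{CL|h|}{1+\lambda},\qquad |W_\lambda(h)-\nabla_uM(u_\lambda,\lambda)h|\le\frac{CL^{3/2}|h|^2}{1+\lambda}.\tag{5}$$
A perturbation of the trajectory solves $h'=W_\lambda(h)$. Note also that $\int_a^b(1+\lambda)^{-1}d\lambda\le2L$.

For (a), recall that $\nabla_uM$ is real, symmetric and positive semidefinite. Thus $\bar h^\top\nabla_uM\,h\ge0$ for complex $h$ as well. By (5),
$$-\frac{d}{d\lambda}|h|\le\frac{CL^{3/2}|h|^2}{1+\lambda}.$$
Integrate backward from $b$, starting with $|h_b|\le\varrho$. As long as $|h|\le2\varrho$, we obtain $|h_\lambda|\le|h_b|\exp(4CL^{5/2}\varrho)$. For small $c$, the exponential is less than $2$. The solution therefore exists down to $a$, obeys the stated bound, and depends holomorphically on $h_b$.

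For (b), integrate the first inequality in (5) forward. This gives $|h_\lambda|\le e^{2CL^2}|h_a|$ as long as $|h|\le1/(100\sqrt L)$. For large $C_0$, the bound is at most $A^{-1}<1/(100\sqrt L)$, so it holds up to $b$. ∎

### C.2 A network for the normalized flow

**Lemma 6.** *Let $L\ge\max(L_0(r),\log K)$ and $0\le a\le b\le e^L$. There is a network $\hat U$ with depth $r\log_2L+C$, size $KL^C$ and weights $e^{CL}$ such that*
$$\rho_a\{|\hat U-U_{b\leftarrow a}|>e^{-L}\}\le e^{-L}.$$
*The constant $C$ depends only on $r$.*

*Proof.* Write $U=U_{b\leftarrow a}$ and $V=U^{-1}$. Let $\mathcal G$ be the union of the balls of radius $\sqrt{2r+8L}$ about those $b\nu_k$ for which $\pi_k\ge e^{-3L}$. By (2), $\rho_b(\mathcal G^c)\le2e^{-2L}$.

For $L_0$ large, $q_b\ge e^{-8L}$ within distance one of $\mathcal G$. Let $\varrho$ and $A$ be given by Lemma 5 with $8L$ in place of $L$. Tile $\mathbb R^r$ by closed cubes of diameter $\varrho/2$, and keep those that meet $\mathcal G$. There are at most $KL^C$ of them, and Lemma 5 applies at all their points.

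For each such cube $I$, let $P_I$ be the Taylor polynomial of $V$ of degree $n$ at its center. By Lemma 5(a), the homogeneous Taylor term of degree $j\ge1$ is at most $2\varrho4^{-j}$ on $I$. Hence some $n\le CL^2$ gives
$$|P_I-V|\le\eta:=A^{-2}/2\quad\text{on }I .$$
Define the compact set
$$\Gamma_I(x)=\{w\in I:|P_I(w)-x|\le\eta\}.$$
It has two properties.

- If $U(x)\in I$, then $U(x)\in\Gamma_I(x)$.
- Every $w\in\Gamma_I(x)$ satisfies $|V(w)-x|\le A^{-2}$. By Lemma 5(b), $|w-U(x)|\le A^{-1}$.

Call $x$ *good* if $U(x)$ lies in $\mathcal G$ at distance more than $A^{-1}$ from every cube face. For good $x$, exactly one set $\Gamma_I(x)$ is nonempty. If $x\sim\rho_a$, then $U(x)\sim\rho_b$, which has density at most one. So $x$ fails to be good with probability at most $2e^{-2L}+2rKL^CA^{-1}$.

Put $R=e^{2L}$. All retained cubes lie in $[-R,R]^r$. Since $|U(x)-x|\le b$, so do all good points. On $[-R,R]^r$, define
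$$f_{I,i}(x)=R^{-1}\max\{w_i:w\in\Gamma_I(x)\},$$
with value zero when $\Gamma_I(x)$ is empty. This function takes values in $[-1,1]$. By quantifier elimination, it has complexity at most $L^C$. For good $x$,
$$\Big|R\sum_If_{I,i}(x)-U_i(x)\Big|\le A^{-1}.\tag{6}$$

Rescale the domain to the unit cube and apply Proposition 2 to every $f_{I,i}$ with $m=\lceil C'L\rceil$. Substitute these networks into the sum in (6). The additional error is at most $rKL^CR2^{-m}$. The additional exceptional probability is at most $rKL^C(2R)^r2^{-m}$, since $\rho_a$ has density at most one.

As $K\le e^L$ and $A\ge e^{L^2}$, large values of $C'$ and $L_0$ give the claimed accuracy. The networks run in parallel, which gives the complexity bounds. ∎

### C.3 Completion of the proof

Let $x\sim p_T$, $a=\lambda_T$ and $u=O^\top\tilde x$. Then $u\sim\rho_a$. Write $u_\lambda=U_{\lambda\leftarrow a}(u)$. We have
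$$\frac{d}{d\lambda}\frac{u_\lambda}{\lambda}=-\frac{u_\lambda-\lambda M(u_\lambda,\lambda)}{\lambda^2}.$$
The numerator has the law of $\mathbb E[Z\mid\lambda\nu_J+Z]$, where $J\sim\pi$ and $Z$ is an independent standard Gaussian in $\mathbb R^r$. Its $L^p$ norm is therefore at most $\kappa=\max(1,\|Z\|_{L^p})$.

Put $\lambda_*=2\kappa D_0/\varepsilon$ and $b=\min(\lambda_0,\max(a,\lambda_*))$. Either $b=\lambda_0$ or $b\ge\lambda_*$. In both cases, Minkowski's inequality gives
$$\Big\|\sigma u_{\lambda_0}-\frac{D_0}{b}u_b\Big\|_{L^p}\le\frac\varepsilon2,\qquad\text{and also}\qquad \frac{D_0}{b}\le\sigma+\varepsilon.\tag{7}$$

If $b=a$, then (3) and (7) already give an affine approximant. Otherwise $b\le\lambda_*$, and Lemma 6 applies with $L=C'(r,p)\,\ell$. Define
$$\Psi(x)=\mu_1+\sigma(I-OO^\top)\tilde x+\frac{D_0}{b}\,O\big(u+\operatorname{Clip}_b(\hat U(u)-u)\big),$$
where $\operatorname{Clip}_b$ is the projection onto $[-b,b]^r$. Since $|u_b-u|\le b$, clipping does not increase the error in $u_b-u$, and it bounds that error by $2\sqrt r\,b$. Therefore, for $C'$ large,
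$$\|\Psi-\Phi_{0\leftarrow T}\|_{L^p(p_T)}\le\frac\varepsilon2+(\sigma+\varepsilon)e^{-L}+2\sqrt rD_0e^{-L/p}\le\varepsilon .$$

The affine maps and the clipping add a bounded number of layers. Applying $O$ and $O^\top$ takes $O(dr)$ parameters. Carrying $\tilde x$ and $u$ through the network takes width $O(d)$ and $O(dQ)$ parameters. The affine coefficients obey the stated bound on $B$, by (7) and $\sigma\le N$. Together with Lemma 6, this proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

**Lemma 7.** *There are absolute constants $c_0,C>0$ with the following property. Let $[a,a+h]\subset[0,\lambda_0]$ with $h\le c_0/(1+\lambda_0)$. Let $H\ge1+\lambda_0$, $0<\eta<1$ and $E=\log(16KH/\eta)$. There is a network with depth $C\log E$, size $(KHE)^C$ and weights $e^{CE}$ that approximates $U_{a+h\leftarrow a}(u)-u$ within $\eta$ for all $|u|\le H$.*

*Proof.* **Step 1: a polynomial system.** For $\lambda\in[a,a+h]$, put
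$$w=U_{\lambda\leftarrow a}(u)-u,\qquad g_k=\gamma_k(u,\lambda),\qquad y_k=e^{\lambda\nu_k\cdot w}-1,\qquad z=\Big(1+\sum_kg_ky_k\Big)^{-1}-1 .$$
Then $M(u+w,\lambda)$ equals $v:=(1+z)\sum_kg_k(1+y_k)\nu_k$. With integrals taken from $a$,
$$w=\int v,\qquad y_k=\int(1+y_k)\,\nu_k\cdot(w+\lambda v),\qquad z=-(1+z)\sum_kg_ky_k .$$

**Step 2: collocation.** Take $m$ Gauss–Legendre nodes in $[a,a+h]$. Replace each integrand by its interpolation polynomial at these nodes. The resulting integration operator has norm at most $h$ in the maximum norm over nodes. This follows from Cauchy–Schwarz, because Gaussian quadrature has positive weights and integrates the square of the interpolant exactly.

We obtain a system $X=\mathcal P_g(X)$ for the nodal values $X=(w,y,z)$. Use the norm
$$\|X\|=\max_{\text{nodes}}\max\big(|w|,\|y\|_\infty,|z|/100\big).$$
Suppose that $\|g\|_1\le2$ at each node and that $\|X\|\le1/100$. The first two components of $\mathcal P_g$ have derivative at most $Ch(1+\lambda_0)$. The third has derivative at most $6/100$. For $c_0$ small, we therefore have
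$$\|\mathcal P_g'\|\le\tfrac18,\qquad\|\mathcal P_g''\|\le C_1,\qquad\|\mathcal P_g(0)\|\le Cc_0,$$
where $C_1$ is absolute. Also, $\mathcal P_g$ is $C$-Lipschitz in $g$ for the nodewise $\ell^1$ norm. By the contraction principle, $\mathcal P_g$ has a fixed point of norm at most $Cc_0$. The exact nodal values $X^\circ$ also have norm at most $Cc_0$, since $|w|\le h$.

**Step 3: consistency.** At any point of the trajectory, complex perturbations of position and of $\lambda$ of size at most $c/H$ change each logit by at most $Cc$. For small $c$, the function $M$ is thus holomorphic there and bounded by $2$. By Cauchy's existence theorem, the exact integrands extend holomorphically to a $c'/H$-neighborhood of $[a,a+h]$. They are bounded there by $CH$.

Bernstein's approximation theorem gives polynomials of degree $m-1$ within $CH^2e^{-c''m/H}$ of these integrands. Thus $m=\lceil CHE\rceil$ makes both $\|X^\circ-\mathcal P_g(X^\circ)\|$ and the quadrature error for $\int_a^{a+h}v$ as small as any prescribed constant multiple of $\eta$.

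At each node, apply Lemma 2 to the logits
$$\log\pi_k-|u-\lambda\nu_k|^2/2+W,\qquad W=\lceil2H^2+\log K\rceil,$$
truncating $\log\pi_k$ as in Appendix A. Their maximum lies in $[0,W]$. This computes approximations $\hat g$ of the same accuracy in depth $C\log E$. Let $X_*$ be the fixed point of $\mathcal P_{\hat g}$. By the contraction estimate, $\|X_*-X^\circ\|$ is a small constant multiple of $\eta$.

**Step 4: quadratic convergence.** Put $\mathcal R=\operatorname{id}-\mathcal P_{\hat g}$. Starting from $X_0=0$ and $Y_0=I$, iterate
$$X_{i+1}=X_i-Y_i\mathcal R(X_i),\qquad Y_{i+1}=2Y_i-Y_i\mathcal R'(X_{i+1})Y_i .$$
Let $e_i=\|X_i-X_*\|$ and $\tau_i=\|I-Y_i\mathcal R'(X_i)\|+4C_1e_i$. For $c_0$ small, $e_0\le1/200$ and $\tau_0\le1/4$.

If $\tau_i\le1/4$, then $\|Y_i\|\le2$, and Taylor's formula gives $e_{i+1}\le\tau_ie_i$. In particular, the iterates stay in the ball of Step 2. Moreover,
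$$\|I-Y_i\mathcal R'(X_{i+1})\|\le\tau_i,\qquad I-Y_{i+1}\mathcal R'(X_{i+1})=\big(I-Y_i\mathcal R'(X_{i+1})\big)^2 .$$
Hence $\tau_{i+1}\le2\tau_i^2$, and so $2\tau_i\le2^{-2^i}$. After $C\log E$ iterations, Gaussian quadrature of $v$ gives $w(a+h)$ within $\eta$.

Each iteration is a polynomial map of bounded degree in $(Km)^{O(1)}$ variables, because $r\le K$. It is realized exactly with bounded depth, size $(Km)^C$ and weights $e^{CE}$. ∎

*Proof of Theorem 3.* Divide $[\lambda_T,\lambda_0]$ into $n=\lceil(1+\lambda_0)^2/c_0\rceil$ steps of equal length $h$. With $A=A(p)$ large, put
$$\eta=e^{-AL},\qquad H=\lambda_0+1+\sqrt{2r+4AL}.$$
On each step, add to $u$ the output of Lemma 7, clipped to $[-h,h]^r$.

By (2) and $|M|\le1$, the exact trajectory stays in $|u|\le H-1$ with probability at least $1-\eta$. Each exact step is $e^{\lambda_0h}$-Lipschitz. On this event, induction shows that all accumulated errors are at most $ne^{\lambda_0^2}\eta\le1$, so every numerical input has norm at most $H$. Off this event, clipping bounds the error by $2\sqrt r\lambda_0$. By (3), the final $L^p$ error is at most
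$$\sigma ne^{\lambda_0^2}\eta+2\sqrt rD_0\eta^{1/p}\le\varepsilon .$$

The affine changes of variables in Proposition 1 turn each step into a map on $\mathbb R^d$. Subtracting the identity defines $\hat v_i$. This adds $O(dr+d\log L)$ parameters. Finally, $E\le CL$, $H\le C\sqrt{K+L}$, and all weights are at most $e^{CL}$. Lemma 1(c) gives the stated bounds. ∎

## Appendix E. Proof of Theorem 4

**Lemma 8.** *Let $g$ be analytic near $[-1,1]$. Suppose that $g$ continues analytically along a path from $0$ that ends with one turn around a circle, and that the integral of the continuation over this turn is nonzero. Then there are $C,h_0>0$ such that*
$$\int_I|g-P|\ge\exp\big(-Cn\log^2(1/h)\big)$$
*for every interval $I\subset[-1,1]$ of length $h\le h_0$, every $n\ge1$, and every polynomial $P$ of degree at most $n$.*

*Proof.* We may assume that $\int_I|g-P|\le h$, so that $\int_I|P|\le Ch$. Markov's inequality $\sup_I|P'|\le2n^2h^{-1}\sup_I|P|$ then gives $\sup_I|P|\le Cn^2$ and $\sup_I|P'|\le Cn^4/h$. With $E=\sup_I|g-P|$, it follows that
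$$\int_I|g-P|\ge chE^2/n^4 .$$

It remains to bound $E$ from below. Join the midpoint $z_0$ of $I$ to $0$ along the real axis, and then follow the given path. There is $\rho>0$, independent of $I$, such that the continuations of $g$ are holomorphic and uniformly bounded on discs of radius $4\rho$ along this route. Bernstein's growth inequality for polynomials gives $|g-P|\le A:=(C/h)^n$ on these discs.

Put $R=10\rho/h$. For small $h$, the Bernstein ellipse of $I$ with parameter $R$ lies in $|z-z_0|\le4\rho$. The ellipse with parameter $R/2$ contains $|z-z_0|\le\rho$. Hadamard's three-circles theorem, applied through the Joukowski map, gives
$$|g-P|\le A\,(E/A)^{\log2/\log R}\qquad\text{on }|z-z_0|\le\rho .$$

Apply the three-circles theorem with radii $\rho,2\rho,4\rho$ along a chain of boundedly many discs covering the route. Each application halves the exponent. Hence $|g-P|\le AE^{c/\log(1/h)}$ on the final circle.

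The integral of $P$ over that circle vanishes, whereas the integral of $g$ is a fixed nonzero number. Thus $AE^{c/\log(1/h)}\ge c'$. This gives $E\ge\exp(-Cn\log^2(1/h))$. ∎

*Proof of Theorem 4.* Put $a=\mu m_T/s_T$ and $b=\mu/\sigma$, so that $0<a<b$. For both targets, the first coordinate depends only on $u=x_1/s_T$. We verify the hypothesis of Lemma 8 in each case.

For the score, this coordinate is $(a\tanh(au)-u)/s_T$. It has a simple pole at $i\pi/(2a)$, so the hypothesis holds.

For the flow, the coordinate is $\sigma g(u)$, where $g$ is the increasing map between the two normalized one-dimensional marginals. Both marginals are symmetric, so
$$H_b(g(u))=H_a(u),\qquad H_\lambda(z)=\int_0^ze^{-(s^2+\lambda^2)/2}\cosh(\lambda s)\,ds .\tag{8}$$
In particular, $g$ is real analytic. On the imaginary axis, $H_\lambda(iy)=i\Theta_\lambda(y)$, where
$$\Theta_\lambda(y)=\int_0^ye^{(s^2-\lambda^2)/2}\cos(\lambda s)\,ds .$$

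Let $w_*=\pi/(2b)$. On $[0,w_*]$ we have $\Theta_a'>\Theta_b'\ge0$. The only zero of $\Theta_b'$ there is a simple zero at $w_*$. Hence there is $y_*\in(0,w_*)$ with $\Theta_a(y_*)=\Theta_b(w_*)$. By the implicit function theorem, $g$ continues along $[0,iy_*)$ as $g(iy)=i\Theta_b^{-1}(\Theta_a(y))$.

Put $z_*=iy_*$. We have $H_a'(z_*)\ne0$, $H_b'(iw_*)=0$ and $H_b''(iw_*)\ne0$. Therefore $g$ has a convergent Puiseux expansion
$$g(z)=iw_*+c_1(z-z_*)^{1/2}+O(|z-z_*|),\qquad c_1\ne0 .$$
Its integral over one turn of the circle $|z-z_*|=\tau$ has modulus $\frac43|c_1|\tau^{3/2}+O(\tau^2)$. This is nonzero for small $\tau$, so the hypothesis holds for the flow too.

Now fix $x_2,\dots,x_d$. As a function of $u$, the first output of $f$ is piecewise polynomial of degree at most $2^Q$. Each layer multiplies the number of pieces by at most $1+G2^Q$. The output is therefore a single polynomial on some subinterval of $[-1,1]$ of length
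$$h=\min\big(h_0,(1+G2^Q)^{-Q}\big).$$
Here $\log(1/h)\le CQ(Q+\log G)$. Apply Lemma 8 on this interval with $n=2^Q$.

Under $p_T$, the variable $u$ is independent of $x_2,\dots,x_d$, and its density is bounded below on $[-1,1]$. Integrating over $x_2,\dots,x_d$ proves the theorem. ∎
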